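\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}{\par\noindent{\itshape Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rv}{\mathrm{v}}

\begin{document}

\title{Approximate Topological Clusters under Uncertain and Time-Varying Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a topological cluster of a consensus network agree exactly for all constant edge weights. We ask which nodes agree approximately for all weights in given intervals, whether constant or time-varying. For two classes of networks we give necessary and sufficient conditions, with power-law bounds that involve neither the number of nodes nor the degrees. The first class consists of directed networks of bounded depth, in which a random walk reaches the leaders in a bounded mean number of steps. There a set agrees approximately if and only if the walks from its members visit one common node with high probability and, for time-varying weights, do so quickly. The second class consists of undirected networks of any depth, with symmetric perturbations and bounded resistance scale. There two nodes that nearly agree for the nominal weights do so robustly if and only if a nearly neutral reweighting makes their normalized effective resistance small. The conditions are tested by linear equations and by a semidefinite program. Without the bound on depth or scale, it is NP-hard, for constant weights, to distinguish near agreement from nearly maximal disagreement.
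\end{abstract}

\section{Introduction}

A consensus network with several leaders splits into groups, and a basic question is how far these groups can be predicted from the interaction graph \cite{xia}. Exact clusters have been related to almost equitable partitions \cite{monaco} and to symmetries \cite{sharf}. Both explanations need exact relations among the edge weights. To deal with weights that are poorly known or that change, the authors of \cite{ma} have introduced topological clusters, the maximal sets of nodes that agree for all positive weights. They have shown that such a set receives all outside influence through one root. This root is a dominator in the sense of \cite{lt}, and the underlying link between generic weights and vertex connectivity goes back to \cite{llw,cr}. Related conditions for the Friedkin--Johnsen model \cite{fj} appear in \cite{st}.

This theory leaves two parts of its motivating question open. It concerns exact agreement, so one arbitrarily weak edge can destroy a cluster that would be evident in any experiment. It also concerns weights that are unknown but constant. For approximate agreement there are well-known sufficient conditions, such as fast mixing \cite{acfo} and strong internal coupling \cite{ck}. Uncertain weights have been studied in \cite{zb} with regard to stability. Robust control offers a general sufficient test by diagonal scaling \cite{pd}. That test is exact for time-varying uncertainty with arbitrary memory \cite{shamma,mt}, but for constant uncertainty its gap is unbounded as the dimension grows \cite{treil}. We are not aware of a necessary and sufficient condition for robust approximate clustering that is uniform in the size of the network.

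The difficult direction is necessity. If some nodes stay close for all weights within one percent of their nominal values, we must show that the network has a structure that explains this. Compactness arguments give constants that deteriorate with the number of nodes, and so they say nothing about large networks.

Our contributions are as follows. First, in directed networks of bounded depth, we show that the worst-case disagreement in a set and the defect of its best approximate root are each bounded by a power of the other (\textbf{Theorem \ref{thm:dir}}). This holds for constant and for time-varying weights. Zero defect with constant weights is the criterion of \cite{ma}. Second, we treat undirected networks of arbitrary depth under symmetric perturbations, with disagreement measured against a resistance scale (\textbf{Theorem \ref{thm:und}}). Up to a nearly neutral reweighting of the edges, small effective resistance is the only cause of robust agreement. The proof gives a dimension-free converse, with a power loss, to the scaling test for contractive loops. Finally, we give algorithms for both conditions. We also prove that without the bound on depth or scale no polynomial-time criterion exists for constant weights unless $\mathrm{P}=\mathrm{NP}$ (\textbf{Theorem \ref{thm:hard}}).

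Section~\ref{sec:pre} fixes the model and the tools. Section~\ref{sec:clu} proves the two characterizations. Section~\ref{sec:alg} treats algorithms and hardness, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal{G}=(\mathcal{V},\cE,A)$ be a digraph on $N$ nodes without loops, with nominal weights $a_{ij}>0$ for $(j,i)\in\cE$ and $a_{ij}=0$ otherwise. Put $d_i=\sum_j a_{ij}$. Node $i$ is a leader if $d_i=0$ and a follower otherwise, in which case $p_{ij}=a_{ij}/d_i$. The set of leaders is $\cL$. We assume that there is a follower and that every follower is reachable from a leader. The latter holds once leader-like strongly connected components are contracted, as in \cite{ma}.

Fix an uncertainty level $r\in(0,1)$ and put $\kappa=(1+r)/(1-r)$. We consider
\begin{equation}\label{eq:net}
\dot x_i=\sum_j \tilde a_{ij}(t)(x_j-x_i),\qquad \tilde a_{ij}(t)=a_{ij}\bigl(1+\Delta_{ij}(t)\bigr),\qquad |\Delta_{ij}(t)|\le r,
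\end{equation}
with measurable $\Delta_{ij}$ defined on $\R$. Such weights are said to have level $r$. The leaders hold constant values $\xi\in[-1,1]^{\cL}$.

Given such weights and a time $t$, the \emph{walk} $Z(s)$, $s\ge0$, jumps from $i$ to $j$ at rate $\tilde a_{ij}(t-s)$ and stops at a leader. Its law from node $i$ is $\tilde\Pb_i$, or $\Pb_i$ for the nominal weights. The time of its first visit to $w$ is $T_w\in[0,\infty]$. For every solution of \eqref{eq:net}, the process $x_{Z(s)}(t-s)$, $0\le s\le t$, is a martingale.

The \emph{depth} $\tau\ge1$ is the supremum of the mean number of jumps of the walk, over all starting nodes, times and weights of level $r$. In an acyclic graph, $\tau$ is at most the length of the longest path. If every follower gives a fraction at least $s$ of its weight to leaders, as in the Friedkin--Johnsen model, then $\tau\le\kappa/s$. In general, let $t_i$ be the nominal mean number of jumps from $i$, and let $\tau_0=\max_i t_i$. Then
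\begin{equation}\label{eq:depth}
\tau_0\le\tau\le(2\kappa)^{\tau_0}.
\end{equation}
Indeed, every jump probability is at least $p_{ij}/\kappa$, and $\sum_jp_{ij}t_j=t_i-1$. By Jensen's inequality, a jump at least doubles the conditional mean of $(2\kappa)^{-t_Z}$, a quantity that lies in $[(2\kappa)^{-\tau_0},1]$. In particular the mean absorption time is bounded uniformly in $t$. The initial states of the followers are therefore forgotten, and we may take them in $[-1,1]$.

The next lemma compares two walks. Its moment bound is Khas'minskii's argument \cite{khas}.

\begin{lemma}\label{lem:change}
Let $\Pb$ and $\Pb'$ be the laws of the walk from the same node for two systems of weights of level $r$ whose ratios lie in $[(1+\chi)^{-1},1+\chi]$. For every event $H$, which may also depend on an independent random variable,
\[
\Pb'(H)\ge\Pb(H)\bigl(\Pb(H)/2\bigr)^{4\tau\chi}.
\]
\end{lemma}
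\begin{proof}
Let $J$ be the number of jumps, and let $\Lambda$ be the integral along the path of the total jump rate under $\Pb$. The density of a path is the product of the rates of its jumps times $e^{-\Lambda}$. Hence $d\Pb'/d\Pb\ge(1+\chi)^{-J}e^{-\chi\Lambda}\ge e^{-\chi(J+\Lambda)}$.

From every node and time, $\E\Lambda=\E J\le\tau$. Expanding powers as ordered sums or integrals and using the Markov property gives $\E Y^k\le k!\,\tau^k$ for $Y\in\{J,\Lambda\}$. Thus $\E e^{Y/(2\tau)}\le2$, and Jensen's inequality gives $\E[Y\mid H]\le2\tau\log(2/\Pb(H))$. A second use of Jensen's inequality gives $\Pb'(H)\ge\Pb(H)\exp(-\chi\E[J+\Lambda\mid H])$, and the claim follows.
\end{proof}

For a vector $\omega\ge0$ we write $\|q\|_\omega^2=\sum_e\omega_e|q_e|^2$. Powers and products of vectors are entrywise. We use three classical results.

\begin{lemma}[Grothendieck; see {\cite[Thm.~2.5]{pisier}}]\label{lem:gt}
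For real or complex scalars, every bounded operator $X:L^\infty\to L^1$ and all $h_1,\dots,h_n\in L^\infty$ satisfy
$\|(\sum_k|Xh_k|^2)^{1/2}\|_1\le2\|X\|\,\|(\sum_k|h_k|^2)^{1/2}\|_\infty$.
\end{lemma}

\begin{lemma}[Stein--Weiss \cite{sw}]\label{lem:sw}
Suppose that a matrix $X$ satisfies $\|Xh\|_{\omega_k}\le\lambda_k\|h\|_{m_k}$ for all $h$ and $k=0,1$. For $0<\vartheta<1$, it satisfies the same inequality with $\omega_0^{1-\vartheta}\omega_1^\vartheta$, $\lambda_0^{1-\vartheta}\lambda_1^\vartheta$ and $m_0^{1-\vartheta}m_1^\vartheta$.
\end{lemma}

\begin{lemma}[Two-constants theorem \cite{ransford}]\label{lem:two}
Let $\phi$ be holomorphic near the disc $|\zeta|\le3$. If $|\phi|\le C_1$ on this disc and $|\phi|\le C_2$ on $[-3,3]$, then $|\phi(\ii)|\le\sqrt{C_1C_2}$.
\end{lemma}

The exponent $1/2$ is valid because the harmonic measure of the diameter in the upper half-disc, seen from $\ii$, is $1-\frac4\pi\arctan\frac13>\frac12$.

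\section{Approximate Clusters in Consensus Networks}\label{sec:clu}

We first define the quantity to be characterized. We then treat directed and undirected networks in turn.

\subsection{Spread of a set of nodes}

\begin{definition}[Spread]
The spread of a nonempty set $\cS\subseteq\mathcal{V}$ is
\[
\delta_r(\cS)=\max_{u,v\in\cS}\ \sup_{\xi,\Delta}\ \limsup_{T\to\infty}\frac1T\int_0^T|x_u(t)-x_v(t)|\,dt .
\]
We write $\delta_r^{\rc}$ when the supremum is over constant weights of level $r$, and $\delta_r^{\rv}$ when it is over all weights of level $r$. The value for the nominal weights alone is $\delta_0$.
\end{definition}

The spread lies in $[0,2]$. For constant weights it is the largest possible difference between steady states in $\cS$. An approximate cluster is a set of small spread.

\subsection{Directed networks}

Let $S_w$ be an exponential time of rate $d_w$, independent of the walk, with $S_w=\infty$ for a leader. It represents the time that $w$ needs to change its state.

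\begin{definition}[Root defect]
Put $\mu^{\rc}(i,w)=\Pb_i(T_w=\infty)$ and $\mu^{\rv}(i,w)=\Pb_i(T_w\ge S_w)$. For either superscript, the root defect of $\cS$ is
\[
\eps(\cS)=\min_{w\in\mathcal{V}}\max_{i\in\cS}\mu(i,w).
\]
\end{definition}

The root defect depends only on the nominal network. It is small when one node $w$, an approximate root, mediates nearly all influence on $\cS$.

\begin{theorem}\label{thm:dir}
Let the network \eqref{eq:net} have depth $\tau$. Put
\[
\theta=\Bigl(1+\frac{4\tau r}{1-r}\Bigr)^{-1},\qquad \rho(\eps)=\frac{r}{16\tau\log(4/\eps)},\qquad\rho(0)=0 .
\]
For every nonempty $\cS\subseteq\mathcal{V}$,
\begin{align}
\Bigl(\frac{\rho(\eps)\,\eps}{9}\Bigr)^{\tau}&\le\delta_r^{\rc}(\cS)\le24\,\eps^{\theta}, &&\eps=\eps^{\rc}(\cS),\label{eq:dirc}\\
\frac{\eps}{2}\Bigl(\frac{\rho(\eps)\,\eps^2}{513}\Bigr)^{\tau}&\le\delta_r^{\rv}(\cS)\le24\,\eps^{\theta}, &&\eps=\eps^{\rv}(\cS).\label{eq:dirv}
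\end{align}
\end{theorem}

\begin{proof}
(Sufficiency) Let $w$ attain the root defect and let $i\in\cS$. Let $\tilde\mu$ be the probability, under $\tilde\Pb_i$, of the event that defines $\mu(i,w)$. \textbf{Lemma \ref{lem:change}} with $\chi=r/(1-r)$ gives $\tilde\mu\le2\eps^\theta$.

For constant weights, stopping the martingale at $T_w$ gives $|x_i-x_w|\le2\tilde\mu$ in the steady state. For varying weights we use $|\dot x_w|\le4d_w$ and $\min(2,4s)\le6(1-e^{-s})$ to get
\[
|x_i(t)-x_w(t)|\le\tilde\E_i[\min(2,4d_wT_w);\,T_w\le t]+2\tilde\Pb_i(T_w>t)\le6\tilde\mu+o(1)
\]
as $t\to\infty$. The triangle inequality gives both upper bounds.

(Necessity) Assume $\eps>0$, so that $|\cS|\ge2$, and write $\rho=\rho(\eps)$. \textbf{Lemma \ref{lem:change}} with $\chi=2\rho$ shows that, for all weights of level $\rho$,
\begin{equation}\label{eq:half}
\Pb_i(H)\ge\eps/2\quad\Longrightarrow\quad\tilde\Pb_i(H)\ge\Pb_i(H)/2 .
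\end{equation}
We shall construct a pseudometric $\pi$ on $\mathcal{V}$ that is at most $\delta_r(\cS)$ on $\cS\times\cS$, and a number $\gamma>0$, such that $D(w)=\max_{i\in\cS}\pi(i,w)$ satisfies
\begin{equation}\label{eq:D}
D(w)\ge\eps/2\quad(w\in\cL),\qquad D(w)\ge\gamma\sum_jp_{wj}\pi(w,j)\quad(w\notin\cL).
\end{equation}
The triangle inequality then gives $\sum_jp_{wj}D(j)\le(1+1/\gamma)D(w)$ at every follower. Thus $D>0$, since a zero would propagate to a leader. By Jensen's inequality, each jump of the nominal walk raises the conditional mean of $\log D$ by at most $\log(1+1/\gamma)$. Summing over the jumps of the walk from any $u\in\cS$ gives
\begin{equation}\label{eq:growth}
\delta_r(\cS)\ge D(u)\ge(\eps/2)(1+1/\gamma)^{-\tau}.
\end{equation}

To construct $\pi$, we let each follower favor either its higher or its lower neighbors, at random. Random choices between a maximizer and a minimizer are familiar from tug-of-war games \cite{pssw}. For signs $s_i\in\{\pm1\}$, let each leader hold the value $s_i$, and let each follower obey
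\begin{equation}\label{eq:game}
\dot x_i=\sum_ja_{ij}\bigl[(x_j-x_i)+\rho s_i|x_j-x_i|\bigr].
\end{equation}
Every solution solves \eqref{eq:net} with weights of level $\rho\le r$. Write $\sigma_w(x)=\sum_jp_{wj}|x_j-x_w|$.

Let $x^+$ and $x^-$ be solutions for sign vectors that differ only in $s_w=\pm1$, and let $y=x^+-x^-$. The maps $z\mapsto z\pm\rho|z|$ have difference quotients in $[1-\rho,1+\rho]$. Hence $y$ satisfies \eqref{eq:net}, with some weights of level $\rho$, at all nodes other than $w$. It vanishes at all leaders other than $w$. If $w$ is a leader, then $y_w=2$. Otherwise
\begin{equation}\label{eq:yw}
\dot y_w=\sum_ja_{wj}(y_j-y_w)+\rho d_w\bigl(\sigma_w(x^+)+\sigma_w(x^-)\bigr).
\end{equation}

\emph{Constant weights.} For each sign vector, fix an equilibrium of \eqref{eq:game}. One exists by Brouwer's theorem, since $x_i\mapsto x_i+\dot x_i/(2d_i)$ preserves the cube of follower states. It is the steady state of \eqref{eq:net} for some constant weights of level $\rho$. Choose the signs independently and uniformly, and put $\pi(i,j)=\E|x_i-x_j|$.

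Fix $w$, and take $i\in\cS$ maximizing $\mu=\mu^{\rc}(i,w)$, so that $\mu\ge\eps$. The maximum principle gives $y\ge0$. By \eqref{eq:half},
\[
y_i=\tilde\Pb_i(T_w<\infty)\,y_w\le(1-\mu/2)y_w .
\]
Averaging over $s_w$ first, we find
\[
\pi(i,w)=\tfrac12\E\bigl(|x_i^+-x_w^+|+|x_i^--x_w^-|\bigr)\ge\tfrac12\E(y_w-y_i)\ge\tfrac{\mu}{4}\E y_w .
\]
For a leader this is at least $\eps/2$. For a follower, \eqref{eq:yw} gives $y_w\ge\rho(\sigma_w(x^+)+\sigma_w(x^-))$, and therefore
\begin{equation}\label{eq:local}
D(w)\ge\frac{\rho\mu}{2}\sum_jp_{wj}\pi(w,j).
\end{equation}
Thus \eqref{eq:D} holds with $\gamma=\rho\eps/2$, and $1+1/\gamma\le3/(\rho\eps)$.

We gain one more factor by choosing $u\in\cS$ with the largest $t_u$. If $u$ is a leader, then $D(u)\ge\eps/2$ and we are done. Otherwise take $v\in\cS\setminus\{u\}$. Either $v$ is a leader, or $t_u\ge t_v\ge1+\Pb_v(T_u<\infty)t_u$. In both cases $\mu^{\rc}(v,u)\ge1/\tau$. By \eqref{eq:local}, the first jump in \eqref{eq:growth} costs only a factor $3\tau/\rho$. Hence
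\[
\delta_r^{\rc}(\cS)\ge\frac\eps2\cdot\frac{\rho}{3\tau}\Bigl(\frac{\rho\eps}{3}\Bigr)^{\tau-1}\ge\Bigl(\frac{\rho\eps}{9}\Bigr)^{\tau}.
\]

\emph{Varying weights.} For each follower $w$, divide $[0,\infty)$ into blocks of length $h_w=\eps/(16d_w)$, and draw a fresh independent sign $s_w$ on each block. Each leader draws one sign. Start the followers at zero. Define
\[
\pi(i,j)=\lim\frac1T\int_0^T\E|x_i-x_j|\,dt
\]
along a sequence $T\to\infty$ for which all these limits exist. By the reverse Fatou lemma, $\pi\le\delta_r^{\rv}(\cS)$ on $\cS\times\cS$.

Fix $w$ and $i\in\cS$ with $\mu^{\rv}(i,w)\ge\eps$. If $w$ is a leader, then $y_i(t)=2\tilde\Pb_i(T_w\le t)\le2-\eps$, so $\pi(i,w)\ge\eps/2$ as before.

If $w$ is a follower, take two consecutive blocks $I,I'$ of $w$ and a time $t\in I'$. Let $x^\pm$ have $s_w=\pm1$ on both blocks, with all other signs shared. Then $y=0$ before $I$, and $y\ge0$ up to time $t$. By \eqref{eq:yw},
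\[
y_w(t-s)\le e^{d_ws}y_w(t),\qquad y_w(t)\ge\tfrac12\rho d_w\int_I\bigl(\sigma_w(x^+)+\sigma_w(x^-)\bigr).
\]
Also $\Pb_i(T_w>2h_w)\ge\eps-\Pb(S_w\le2h_w)\ge\eps/2$. Stopping the martingale at $T_w$ and using \eqref{eq:half}, we obtain
\[
y_i(t)\le\tilde\Pb_i(T_w\le2h_w)\,e^{\eps/8}y_w(t)\le(1-\eps/4)e^{\eps/8}y_w(t)\le(1-\eps/8)y_w(t).
\]
Each of the two sign patterns has probability $1/4$, and the state during $I$ does not depend on the sign drawn for $I'$. Therefore
\[
\E|x_i(t)-x_w(t)|\ge\tfrac14\E\bigl(y_w(t)-y_i(t)\bigr)\ge\frac{\rho\eps}{32}\,d_w\int_I\E\sigma_w(x)=\frac{\rho\eps^2}{512}\cdot\frac1{h_w}\int_I\E\sigma_w(x).
\]
Averaging over $t$ gives \eqref{eq:D} with $\gamma=\rho\eps^2/512$. Now \eqref{eq:growth} gives \eqref{eq:dirv}.
\end{proof}

\begin{remark}
The theorem has the following consequences.
\begin{itemize}
\item We have $\delta_r^{\rc}(\cS)=0$ if and only if one node lies on every path from the leaders to $\cS$. This is the criterion of \cite{ma} for $\cS$ to lie in a topological cluster.
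\item If $w$ is a follower and $i\ne w$, then $\mu^{\rv}(i,w)>0$. So for $|\cS|\ge2$ we have $\delta_r^{\rv}(\cS)=0$ if and only if that common node can be taken to be a leader. Only the leader topological clusters of \cite{ma} survive arbitrary time variation exactly.
\item Consider a sequence of networks with bounded nominal depth $\tau_0$, and fix either class of weights. By \eqref{eq:depth}, if the spreads of chosen sets tend to zero at one level $r\in(0,1)$, then they do so at every level.
\end{itemize}
\end{remark}

\subsection{Undirected networks}

In a deep network, nodes can agree robustly without an approximate root; see Section~\ref{sec:complete}. We now allow any depth, but assume that $a_{ij}=a_{ji}$ and $\Delta_{ij}=\Delta_{ji}$ whenever $i$ and $j$ are followers. Two opposite edges count as one element $e$ of $\cE$, of weight $a_e$. Fix two nodes $u,v$, and write $\bar\delta_r^{\rc}$ and $\bar\delta_r^{\rv}$ for the spreads of $\{u,v\}$ under these symmetric perturbations.

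Orient the edges arbitrarily, and put $(\nabla x)_e=\sqrt{a_e}\,(x_j-x_i)$ for $e=(j,i)$. Let $K$ be the restriction of $\nabla$ to vectors that vanish on $\cL$; it is injective. Let $x^0$ be the nominal steady state, and define $B$ by $B\xi=\nabla x^0$, so that $K^TB=0$. With $z=x-x^0$, the network becomes
\begin{equation}\label{eq:lft}
\dot z=-K^TKz-K^T\Delta q,\qquad q=B\xi+Kz,
\end{equation}
where $\Delta$ is diagonal. The transfer matrix from $\Delta q$ to $Kz$ is
\[
U(s)=-K(sI+K^TK)^{-1}K^T .
\]
The singular value decomposition of $K$ shows that $\|U(\ii\nu)\|\le1$ for all real $\nu$. Define $c$ by $c^Tz=z_u-z_v$.

A \emph{reweighting} is a positive vector $\omega\in\R^{\cE}$; it replaces $a_e$ by $\omega_ea_e$. Put
\[
R(\omega)=\max_{\|Kz\|_\omega\le1}(c^Tz)^2,\qquad
M(\omega)=\min\Bigl\{\sum_{\ell\in\cL}m_\ell:\ m\ge0,\ \|B\xi\|_\omega\le\|\xi\|_m\ \text{for all }\xi\Bigr\}.
\]
Thus $R(\omega)$ is the effective resistance between $u$ and $v$ in the reweighted network with the leaders shorted together. The number $M(\omega)$ bounds the reweighted energy of the nominal steady states.

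\begin{definition}[Neutral reweighting and resistance scale]
Let $\lambda>1$. A reweighting is $\lambda$-neutral for constant weights if $\|U(0)p\|_\omega\le\lambda\|p\|_\omega$ for all $p\in\C^{\cE}$. It is $\lambda$-neutral for varying weights if the same holds for every $U(\ii\nu)$, $\nu\in\R$. In either case, put
\[
\beta_\lambda=\inf\bigl\{\sqrt{R(\omega)M(\omega)}:\ \omega\text{ is $\lambda$-neutral}\bigr\}.
\]
The resistance scale is $\beta_*=\sqrt{R(\mathbf1)M(\mathbf1)}\ge\beta_\lambda$.
\end{definition}

The matrix $-U(0)$ is the orthogonal projection onto the range of $K$. Neutrality with $\lambda$ near one says that it remains nearly orthogonal after reweighting. The entries of $\omega$ may still differ by many orders of magnitude. For example, suppose that one node separates $u$ and $v$ from the leaders, and multiply all weights beyond that node by a large number. This is neutral for constant weights, leaves $M$ unchanged, and makes $R$ arbitrarily small.

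The steady state minimizes energy, so $M(\mathbf1)$ is at most the total weight of the edges at the leaders. Hence $\beta_*$ is bounded, for instance, on unit-weight expanders of bounded degree and on three-dimensional cubic grids, when the number of leaders is bounded. With two leaders $s,t$ we have $\beta_*\le2\sqrt{R_{uv}/R_{st}}$ in terms of ordinary effective resistances.

\begin{theorem}\label{thm:und}
Consider an undirected network with symmetric perturbations, and let $r\in(0,1)$ and $\lambda\in(1,2]$. For constant weights, and also for varying weights,
\begin{align}
\bar\delta_r&\le\delta_0+\frac{r\lambda}{1-r\lambda}\,\beta_\lambda&&\text{if }r\lambda<1,\label{eq:suf}\\
\beta_\lambda&\le\lambda\,\beta_*^{\,1-\vartheta/4}\,\bar\delta_r^{\,\vartheta/4},&&\vartheta=\frac{\log\lambda}{\log(400/r)}.\label{eq:nec}
\end{align}
In particular, for a sequence of such networks and node pairs with bounded $\beta_*$, and for either class of weights, the following are equivalent:
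\begin{enumerate}
\item[(C1)] $\bar\delta_r\to0$ for one $r\in(0,1)$;
\item[(C2)] $\bar\delta_r\to0$ for every $r\in(0,1)$;
\item[(C3)] $\delta_0\to0$ and $\beta_2\to0$.
\end{enumerate}
\end{theorem}

By convex duality, the absence of a good reweighting produces a harmful perturbation with matrix values. The main difficulty is to conclude that a harmful perturbation with real scalar values exists too. The next lemma does this with no dependence on dimension.

We work in the complex space $L^2(\Omega)$ of a finite measure space, with the bilinear pairing $\langle h,h'\rangle=\int h^Th'$. Transposes refer to this pairing. An operator on $L^2(\Omega)$ acts componentwise on $\C^n$-valued functions. Scalar and matrix-valued functions act by multiplication. The symbol $|\cdot|$ is the pointwise Euclidean or operator norm.

\begin{lemma}\label{lem:key}
Let $U$ be an operator on $L^2(\Omega)$ with $\|U\|\le1$, and let $g,b\in L^2(\Omega)$ have norm at most one. Suppose that
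\[
f(\Delta)=\langle g,\Delta(I-U\Delta)^{-1}b\rangle
\]
satisfies $|f(\Delta)|\le\delta$ for all real functions with $|\Delta|\le r$. Put $\rho=r/400$. Then for every $n$, every unit vector $\mathbf e\in\C^n$ and every $\C^{n\times n}$-valued function with $|\Theta|\le\rho$, the function $\alpha_\Theta=(I-U^T\Theta)^{-1}(g\mathbf e)$ satisfies
\[
\int|b|\,|\alpha_\Theta|\le60\,(\delta/r)^{1/4}.
\]
\end{lemma}

\begin{proof}
For a complex function with $|\Delta|\le\rho$, apply \textbf{Lemma \ref{lem:two}} to $\phi(\zeta)=f(\operatorname{Re}\Delta+\zeta\operatorname{Im}\Delta)$. On the disc, $|\phi|\le4\rho/(1-4\rho)\le r$. This gives
\begin{equation}\label{eq:complex}
|f(\Delta)|\le\delta':=\sqrt{r\delta}.
\end{equation}

Fix $n$ and $\mathbf e$. A \emph{configuration} is a triple $(F,\Delta,\Theta)$ in which $F\subseteq\Omega$ is measurable, $\Delta$ is a complex function vanishing on $F$, and $\Theta$ is a matrix function equal to $\Delta I$ outside $F$. We require $|\Delta|,|\Theta|\le\rho$. Thus matrix values are allowed only on $F$. Write $b_\Delta=(I-U\Delta)^{-1}b$. All resolvents below have norm at most $2$.

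Let $\Phi$ be the least constant such that
\begin{equation}\label{eq:Phi}
\int y\,|\alpha_\Theta|\le\Phi\,\|y\|^{1/2}
\end{equation}
for all configurations and all functions $0\le y\le|b_\Delta|1_F$. It is finite, because $\|\alpha_\Theta\|\le2$ and $\|y\|\le2$. We shall bound $\Phi$ in terms of itself. We use the resolvent identity
\begin{equation}\label{eq:res}
\alpha_\Theta-\alpha_{\Theta'}=(I-U^T\Theta)^{-1}U^T(\Theta-\Theta')\alpha_{\Theta'}.
\end{equation}

\emph{Step 1: splitting $F$.} Fix a configuration and a function $y$ as above. Choose a $\C^n$-valued $\hat y$ with $|\hat y|=y$ and $\langle\hat y,\alpha_\Theta\rangle=\int y|\alpha_\Theta|$. Put
\[
\psi=\Theta^TU(I-\Theta^TU)^{-1}\hat y,\qquad F_0=F\cap\{|\psi|\le|b_\Delta|\},\qquad F_1=F\setminus F_0 .
\]
Then
\begin{equation}\label{eq:small}
\|b_\Delta1_{F_1}\|\le\|\psi\|\le2\rho\|y\| .
\end{equation}
Let $\Theta'$ equal zero on $F_0$ and $\Theta$ elsewhere, and write $\alpha'=\alpha_{\Theta'}$. By \eqref{eq:res},
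\[
\int y|\alpha_\Theta|=\langle\hat y1_{F_0},\alpha'\rangle+\langle\hat y1_{F_1}+\psi1_{F_0},\alpha'\rangle .
\]
The function $\hat y1_{F_1}+\psi1_{F_0}$ is pointwise bounded by $\min(|\psi|,|b_\Delta|)1_F$. Applying \eqref{eq:Phi} to the configuration $(F,\Delta,\Theta')$ gives
\begin{equation}\label{eq:s1}
\int y|\alpha_\Theta|\le|\langle\hat y1_{F_0},\alpha'\rangle|+\Phi\,(2\rho\|y\|)^{1/2}.
\end{equation}
Put $V=(I-U\Delta)^{-1}U$. Identity \eqref{eq:res} for the pair $\Delta I,\Theta'$ reads $\alpha'=\alpha_{\Delta I}+V^T(1_{F_1}\Theta\alpha')$. Hence
\begin{equation}\label{eq:s2}
|\langle\hat y1_{F_0},\alpha'\rangle|\le\int y|\alpha_{\Delta I}|+\rho\int_{F_1}|V(\hat y1_{F_0})|\,|\alpha'| .
\end{equation}

\emph{Step 2: the first term of \eqref{eq:s2}.} The derivative of $f$ at $\Delta$ in a direction $H$ is $\langle(I-U^T\Delta)^{-1}g,Hb_\Delta\rangle$. If $|H|\le1_F$, then $|\Delta+\zeta H|\le\rho$ for $|\zeta|\le\rho$. By \eqref{eq:complex} and Cauchy's estimate, the derivative has modulus at most $\delta'/\rho$. Choosing the phase of $H$ gives $\int_F|b_\Delta||\alpha_{\Delta I}|\le\delta'/\rho$. Therefore
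\begin{equation}\label{eq:s3}
\int y|\alpha_{\Delta I}|\le\min(\delta'/\rho,\,2\|y\|)\le(2\delta'\|y\|/\rho)^{1/2}.
\end{equation}

\emph{Step 3: the second term of \eqref{eq:s2}.} We first replace $\hat y1_{F_0}$ by a scalar function $h$ with $|h|\le y1_{F_0}$. Write $h=Hb_\Delta$ with $|H|\le1_{F_0}$. For $|\zeta|\le\rho$, put
\[
\Delta_\zeta=\Delta+\zeta H,\qquad\Theta_\zeta=\Theta'+\zeta HI .
\]
Both $(F_1,\Delta_\zeta,\Theta_\zeta)$ and $(F,\Delta,\Theta_\zeta)$ are configurations. We have
\[
b_{\Delta_\zeta}-b_\Delta=\zeta k_\zeta,\qquad k_\zeta=(I-U\Delta_\zeta)^{-1}Uh,\qquad k_0=Vh .
\]
Together with \eqref{eq:small}, this gives $\|b_{\Delta_\zeta}1_{F_1}\|\le4\rho\|y\|$. The map $\zeta\mapsto1_{F_1}k_\zeta\,\alpha_{\Theta_\zeta}$ is holomorphic with values in $L^1(\Omega;\C^n)$. By the maximum principle, some $\zeta$ with $|\zeta|=\rho$ satisfies
\[
\rho\int_{F_1}|Vh||\alpha'|\le\int_{F_1}|b_{\Delta_\zeta}||\alpha_{\Theta_\zeta}|+\int_{F_1}|b_\Delta||\alpha_{\Theta_\zeta}|\le(2+\sqrt2)\,\Phi\,(\rho\|y\|)^{1/2}.
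\]
Here \eqref{eq:Phi} was used once for each of the two configurations.

We have bounded the norm of the operator $\varphi\mapsto\rho1_{F_1}|\alpha'|\,V(\varphi y1_{F_0})$ from $L^\infty$ to $L^1$. Apply \textbf{Lemma \ref{lem:gt}} to the components of $\hat y/y$, taken as zero where $y=0$. This gives
\begin{equation}\label{eq:s4}
\rho\int_{F_1}|V(\hat y1_{F_0})||\alpha'|\le2(2+\sqrt2)\,\Phi\,(\rho\|y\|)^{1/2}.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:s1}--\eqref{eq:s4} and the minimality of $\Phi$,
\[
\Phi\le\sqrt{2\delta'/\rho}+(4+3\sqrt2)\sqrt\rho\;\Phi .
\]
Since $\sqrt\rho\le1/20$, the coefficient of $\Phi$ on the right is less than $1/2$. Hence $\Phi\le3\sqrt{\delta'/\rho}=60(\delta/r)^{1/4}$. Now take $F=\Omega$, $\Delta=0$ and $y=|b|$ in \eqref{eq:Phi}.
\end{proof}

We can now prove \textbf{Theorem \ref{thm:und}}. Sufficiency is the scaled small-gain argument. The separation step in the proof of necessity follows the method of \cite{mt,shamma}.

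\begin{proof}
(Sufficiency) Let $\omega$ be $\lambda$-neutral. For constant weights, the steady state of \eqref{eq:lft} satisfies $Kz=U(0)\Delta(B\xi+Kz)$. Hence
\[
\|Kz\|_\omega\le r\lambda\bigl(\sqrt{M(\omega)}+\|Kz\|_\omega\bigr).
\]
For varying weights, take $z(0)=0$. By causality and Plancherel's theorem, the same inequality holds for the root mean square of $\|Kz\|_\omega$ over any interval $[0,T]$. Since $|x_u-x_v|\le\delta_0+\sqrt{R(\omega)}\,\|Kz\|_\omega$, we obtain \eqref{eq:suf}.

(Necessity) We may assume $\beta_*>0$. Divide $c$ by $\sqrt{R(\mathbf1)}$ and $B$ by $\sqrt{M(\mathbf1)}$. In the rest of the proof, $R$ and $M$ refer to these normalized data. Put $g=-K(K^TK)^{-1}c$. Then $c=-K^Tg$, $\|g\|=1$, and $\|B\xi\|\le1$ for $\xi\in[-1,1]^{\cL}$.

For constant weights, let $\Omega=\cE$ with counting measure, and let $U=U(0)$. For varying weights and a period $T$, let $\Omega=\cE\times(\R/T\mathbb{Z})$, with normalized Lebesgue measure in time. In this case $U$ acts on the Fourier mode $e^{\ii\nu t}$ by $U(\ii\nu)$. In both cases $\|U\|\le1$.

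For a real function $|\Delta|\le r$ on $\Omega$, the function $q=(I-U\Delta)^{-1}B\xi$ comes from a constant or periodic solution of \eqref{eq:lft}. Averaging \eqref{eq:lft} shows that $\langle g,\Delta q\rangle$ is the time average of $c^Tz$. Its modulus is at most $(\bar\delta_r+\delta_0)/\beta_*\le2\bar\delta_r/\beta_*$. By \textbf{Lemma \ref{lem:key}}, with $\rho=r/400$,
\begin{equation}\label{eq:Gamma}
\int|B\xi|\,|\alpha_\Theta|\le\Gamma:=60\Bigl(\frac{2\bar\delta_r}{r\beta_*}\Bigr)^{1/4}
\end{equation}
for all $\xi\in[-1,1]^{\cL}$, all $|\Theta|\le\rho$, all $\mathbf e$ and all periods.

Fix $\eta>0$ and put $\beta=2\Gamma+2\eta\sqrt{|\cE|}$. Let $\mathcal{K}\subseteq\R^{\cE}\times\R^{\cL}\times\R$ be the convex cone generated by the vectors
\[
\bigl(|p|^2-\rho^2|U(\ii\nu)p|^2,\,0,\,0\bigr),\qquad\bigl(h^2,\,0,\,-(g^Th)^2\bigr),\qquad\bigl(-(B\xi)^2,\,\xi^2,\,0\bigr).
\]
Here $p\in\C^{\cE}$, $h\in\R^{\cE}$, $\xi\in\R^{\cL}$, and moduli are entrywise. The frequency $\nu$ is zero for constant weights and is any rational number for varying weights. We claim that $\mathcal{K}$ misses the open convex set
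\[
\mathcal{O}=(-\infty,\eta^2)^{\cE}\times(-\infty,1)^{\cL}\times(-\infty,-\beta^2).
\]
Otherwise there are finitely many $(p_k,\nu_k)$, $h_k$ and $\xi_k$ such that, entrywise,
\begin{gather}
\sum_k|p_k|^2+\sum_kh_k^2<\rho^2\sum_k|U(\ii\nu_k)p_k|^2+\sum_k(B\xi_k)^2+\eta^2,\label{eq:power}\\
\sum_k\xi_k^2<1,\qquad\sum_k(g^Th_k)^2>\beta^2.\label{eq:out}
\end{gather}
In the varying case, choose a common period of the functions $e^{\ii\nu_kt}$. Define vector-valued functions on $\Omega$, each with four blocks of components, by
\[
P=\rho\bigl((e^{\ii\nu_kt}p_k)_k,\,(h_k)_k,\,0,\,0\bigr),\qquad\hat b=\bigl(0,\,0,\,(B\xi_k)_k,\,\eta\mathbf1\bigr),\qquad Q=\hat b+UP .
\]
By \eqref{eq:power}, $|P|<\rho|Q|$ pointwise. Thus $P=\Theta^TQ$ for the matrix function $\Theta^T=PQ^*/|Q|^2$, and $|\Theta|\le\rho$. It follows that $P=(I-\Theta^TU)^{-1}\Theta^T\hat b$.

Let $\mathbf e$ be the unit vector in the second block that is a positive multiple of $(g^Th_k)_k$. Then
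\[
\rho\beta<\langle g\mathbf e,P\rangle=\langle\alpha_\Theta,\Theta^T\hat b\rangle\le\rho\int|\hat b||\alpha_\Theta|\le\rho\bigl(2\Gamma+2\eta\sqrt{|\cE|}\bigr)=\rho\beta .
\]
In the last inequality, the third block is bounded by \textbf{Lemma \ref{lem:gt}} for the operator $\xi\mapsto|\alpha_\Theta|B\xi$, using \eqref{eq:Gamma} and \eqref{eq:out}. The fourth block is bounded using $\|\alpha_\Theta\|\le2$. This contradiction proves the claim.

Hence some nonzero linear functional $(\omega,m,s)$ is nonnegative on $\mathcal{K}$ and nonpositive on $\mathcal{O}$. The latter property gives $(\omega,m,s)\ge0$ and $\eta^2\sum_e\omega_e+\sum_\ell m_\ell\le s\beta^2$. So $s>0$, and we may take $s=1$. The former property then gives
\[
\|U(\ii\nu)p\|_\omega\le\rho^{-1}\|p\|_\omega,\qquad|g^Th|\le\|h\|_\omega,\qquad\|B\xi\|_\omega\le\|\xi\|_m .
\]
In the varying case, the first inequality extends to all real $\nu$ by continuity. Replace $\omega$ by the positive vector $\omega+\eta\mathbf1$. The first two inequalities persist, and $M(\omega)\le\beta^2+\eta$.

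We now interpolate between $\mathbf1$ and $\omega$ by \textbf{Lemma \ref{lem:sw}}. Since $\rho^{-\vartheta}=\lambda$, the reweighting $\omega^\vartheta$ is $\lambda$-neutral. It satisfies $|g^Th|\le\|h\|_{\omega^\vartheta}$, and so $R(\omega^\vartheta)\le1$. By H\"older's inequality for the weights on the leaders, $M(\omega^\vartheta)\le(\beta^2+\eta)^\vartheta$. Letting $\eta\to0$ gives
\[
\frac{\beta_\lambda}{\beta_*}\le(2\Gamma)^\vartheta\le\Bigl(\frac{400}{r}\Bigr)^{\vartheta}\Bigl(\frac{\bar\delta_r}{\beta_*}\Bigr)^{\vartheta/4},
\]
which is \eqref{eq:nec}.

Finally, suppose that $\beta_*$ is bounded. By \eqref{eq:nec}, (C1) implies $\beta_\lambda\to0$ for every $\lambda\in(1,2]$, and it clearly implies $\delta_0\to0$. This gives (C3), and it gives (C2) by \eqref{eq:suf}. Conversely, (C3) implies (C1) by \eqref{eq:suf} with $r=1/4$, and (C2) trivially implies (C1).
\end{proof}

\begin{remark}
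The construction of $\omega$ uses no property of the graph beyond the contractivity of $U$. It does not conflict with the unbounded gap of \cite{treil}, which concerns stability margins. Here stability already follows from the small-gain condition, and a power of the performance level is lost.
\end{remark}

\section{Approximate Clustering Algorithm}\label{sec:alg}

For a directed network and a tolerance $\eps_0\in(0,1)$, the algorithm is as follows. Put $\zeta_w=0$ for constant weights and $\zeta_w=d_w$ for varying weights.
\begin{enumerate}
\item For each node $w$, solve $(d_i+\zeta_w)h_i=\sum_ja_{ij}h_j$ at the followers $i\ne w$, with $h_w=1$ and $h=0$ on $\cL\setminus\{w\}$. Then $\mu(i,w)=1-h_i$.
\item Return the $N$ sets $\cS_w=\{i:\mu(i,w)\le\eps_0\}$.
\end{enumerate}
By \textbf{Theorem \ref{thm:dir}}, every returned set has spread at most $24\eps_0^\theta$. Conversely, suppose that the spread of a set is at most the lower bound in \eqref{eq:dirc} or \eqref{eq:dirv}, evaluated at $\eps_0$. Then the set is contained in a returned set, because these bounds are strictly increasing in $\eps$.

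For an undirected network, put $W=\operatorname{diag}(\omega)$ and $L=K^TK$. Neutrality and the product $R(\omega)M(\omega)$ are unchanged when $\omega$ is multiplied by a positive number. For constant weights, $\beta_\lambda^2$ is therefore the infimum of $\sum_\ell m_\ell$ subject to
\[
W\succ0,\qquad cc^T\preceq K^TWK,\qquad B^TWB\preceq\operatorname{diag}(m),\qquad U(0)^TWU(0)\preceq\lambda^2W .
\]
For varying weights we use the Kalman--Yakubovich--Popov lemma \cite{rantzer}, which applies because $(-L,K^T)$ is controllable and $L\succ0$. It replaces the last constraint by the existence of a symmetric $X$ with
\[
\begin{bmatrix}K^TWK-XL-LX&-XK^T\\-KX&-\lambda^2W\end{bmatrix}\preceq0 .
\]
Both are semidefinite programs of polynomial size.

The guarantees involve the depth $\tau$ or the scale $\beta_*$. The next theorem shows that some such parameter is needed, unless $\mathrm{P}=\mathrm{NP}$.

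\begin{theorem}\label{thm:hard}
Fix $r,\eta\in(0,1)$. For acyclic networks with two leaders and unit nominal weights, it is NP-hard to distinguish $\delta_r^{\rc}(\{u,v\})\le\eta$ from $\delta_r^{\rc}(\{u,v\})\ge2-\eta$. The same holds for $\bar\delta_r^{\rc}$ in undirected networks with two leaders and rational weights.
\end{theorem}

\begin{proof}
Given $q$ triples in a finite set, it is NP-complete to decide whether the set has a two-coloring with no monochromatic triple \cite{lovasz}. We reduce from this problem.

A \emph{selector} with inputs $i,j$ has nodes $(l,h)$ for $0\le h\le l\le k$, where $k$ is odd. For $l<k$, node $(l,h)$ listens to $(l+1,h)$ and $(l+1,h+1)$. Node $(k,h)$ listens to $i$ if $h>k/2$ and to $j$ otherwise. The steady state of the output $(0,0)$ is always a convex combination of $x_i$ and $x_j$. By Hoeffding's inequality, weights $1\pm r$ can make either coefficient at least $1-e^{-kr^2/2}$. Two selectors in series select among three inputs.

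A \emph{stage} has inputs $s,t$ and outputs $s',t'$. Each element of the set has a selector with inputs $s,t$. Each triple has two separate three-input selectors, fed by the selectors of its elements. Node $s'$ listens to the first of these for every triple, and $t'$ listens to the second. By linearity, $x_{s'}-x_{t'}=\gamma(x_s-x_t)$, where $\gamma$ depends only on the weights in the stage. To estimate $\gamma$, set $x_s=1$ and $x_t=0$.

If a valid coloring exists, let each element select its color. In each triple, let the first selector choose an element of color one and the second an element of color zero. This gives $\gamma\ge1-6e^{-kr^2/2}$.

If no valid coloring exists, then for any weights some triple has all three values in $[1/2,1]$ or all three in $[0,1/2]$. Both of its selectors have values in that interval. Each has a share of at least $1/(\kappa q)$ in the corresponding output. Hence $|\gamma|\le1-1/(2\kappa q)$.

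Connect $l_0=\lceil2\kappa q\log(2/\eta)\rceil$ stages in series after two leaders, and let $u,v$ be the final outputs. Take the least odd $k$ with $6l_0e^{-kr^2/2}\le\eta/2$. The network has polynomial size. Its spread is at least $2-\eta$ in the first case and at most $\eta$ in the second.

For the undirected statement, use this network with $\eta/2$ in place of $\eta$, and number its nodes so that each follows its parents. Give every edge into node $i$ the weight $C^{-i}$, and make the edges between followers undirected. For any $\Delta$, the steady state at a follower differs by at most $2\kappa N/C$ from the weighted mean of its former parents. By induction along the order, it differs by at most $2\kappa N^2/C$ from the directed steady state for the same $\Delta$. It suffices to take $C=\lceil8\kappa N^2/\eta\rceil$, and the weights then have polynomial bit length.
\end{proof}

\section{Examples}\label{sec:ex}

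\subsection{Sharpness of the exponent}

Take leaders $u_k,v_k$ and followers $u_l,v_l$ for $0\le l<k$. Both nodes of layer $l$ listen to $u_{l+1}$ with weight $1-\eps$ and to $v_{l+1}$ with weight $\eps\in(0,1/2]$. All topological clusters are single nodes. The depth is $k$, and $\cS=\{u_0,v_0\}$ has $\eps^{\rc}(\cS)=\eps$. Each layer multiplies the difference by a factor of modulus at most $\kappa\eps$, so $\delta_r^{\rc}(\cS)\le2(\kappa\eps)^k$. Thus the power $\eps^\tau$ in the lower bound \eqref{eq:dirc} is optimal for every integer $\tau$.

\subsection{A topological cluster under changing weights}

Let $w$ listen to two leaders with unit weights, and let $u$ listen only to $w$, with weight $a\ge2$. The set $\{u,w\}$ is a topological cluster, so $\eps^{\rc}=0$. On the other hand, $\eps^{\rv}=2/(a+2)$. By \eqref{eq:dirv}, changing weights can always separate the two nodes, and their spread tends to zero exactly when $a\to\infty$.

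\subsection{Agreement without a root}\label{sec:complete}

Let $n\ge2$ followers form a complete graph, and join each of them to two leaders, all with unit weights. The nominal depth is $(n+1)/2$. The walk from a follower misses a given leader with probability $1/2$ and any other given follower with probability $2/3$. So two followers $u,v$ have no approximate root. Their nominal resistance does not certify agreement either: $R(\mathbf1)=2/(n+2)$ and $M(\mathbf1)=2n$, so $\beta_*\to2$.

Take $\omega=n/2$ on the edges between followers and $\omega=1$ elsewhere. The blocks of $U(\ii\nu)$ between these two groups of edges have norm at most $\sqrt{2n}/(n+2)\le\sqrt{2/n}$. Hence $\omega$ is $2$-neutral for varying weights. Moreover $R(\omega)\le4/n^2$ and $M(\omega)=2n$, so $\beta_2\le\sqrt{8/n}$. Since $\delta_0=0$, \textbf{Theorem \ref{thm:und}} gives $\bar\delta_r^{\rv}\to0$ for every $r<1$.

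\section{Conclusion}\label{sec:con}

We have characterized approximate agreement under uncertain constant weights and under time-varying weights in two classes of networks, uniformly in their size. In directed networks of bounded depth, its cause is an approximate root. In undirected networks with symmetric perturbations and bounded resistance scale, its cause is small resistance after a nearly neutral reweighting. Without the bound on depth or scale, the problem for constant weights is NP-hard even in a coarse sense. The constants are explicit but conservative. Apart from the lower exponent in \eqref{eq:dirc}, we do not know the optimal exponents.

\end{document}
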